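# Size-Independent Performance Guarantees for Initialization in Pose-Graph SLAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Known error bounds for initialization in pose-graph SLAM divide the noise by a spectral gap. For sensors of limited range, this gap tends to zero as the map grows. We show that the loss can be avoided when the poses fill out a region, convex or not. We add to the usual rank relaxation a term requiring measured oriented *areas* to be globally consistent. At a rank independent of the number of poses, *every* second-order critical point of the new problem then rounds to an estimate whose root-mean-square orientation error is at most a constant times the root-mean-square measurement noise. The constant depends on the shape of the map and not on its size. The noise may be adversarial and may include a constant fraction of outliers, and the rate is optimal. We also bound the error of the maximum likelihood estimator independently of the map size. Finally, on a grid of side $s$ we exhibit noise of order $1/s$ under which the spectral and chordal initializations have constant error, while the new method has error $O(1/s)$.

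## 1 Introduction

Pose-graph simultaneous localization and mapping (SLAM) asks for $n$ positions and orientations, given noisy measurements of some relative poses. The maximum likelihood problem is nonconvex and is usually solved by local search, which needs a good starting point. Doherty, Rosen and Leonard [11] gave the first explicit guarantee for such a starting point. Their spectral estimate $R^{\mathrm{sp}}$ satisfies

$$\frac{d_{\mathcal S}(\underline R,R^{\mathrm{sp}})}{\sqrt n}\le \frac{4\sqrt{2d}\,\|\tilde Q-\underline Q\|_2}{\lambda_{d+1}(\underline Q)}. \tag{1}$$

The left side is the root-mean-square orientation error, and $\tilde Q,\underline Q$ are the noisy and noiseless data matrices. Their experiments raise two questions, which they leave open. The bound becomes much looser as the map grows, and it becomes *worse* as the translation measurements become more precise. Can an initialization be guaranteed to work on arbitrarily large maps at a fixed noise level? And how do translations help?

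We answer both questions for *thick* maps: those whose poses sample a full-dimensional region without bottlenecks, with nearby poses linked by measurements. If $\sigma$ is the root-mean-square error of a measurement relative to the sensing range, our initialization satisfies

$$\frac{d_{\mathcal S}(\underline R,R^{(0)})}{\sqrt n}\le C\sigma, \tag{2}$$

with $C$ independent of $n$ and no assumption on the noise. It can be computed in polynomial time by semidefinite programming. It can also be computed by second-order local search, *from any starting point*, in a relaxation whose rank does not depend on $n$. A new method is needed here, since we prove that (2) is false for the spectral and chordal initializations.

The reason behind (2) is that a thick elastic body cannot bend without being strained, whatever its size. The standard relaxations lose this rigidity. The spectral relaxation lets the map shear, and the semidefinite relaxation lets it roll up in the extra dimensions, both at almost no cost. Our area term restores rigidity in every relaxation dimension. The resulting *quartic growth* inequality takes the place of the spectral gap.

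Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 describes the method, and Section 5 states its guarantees. Section 6 compares it with existing initializations on grids. The proofs are in the appendices.

## 2 Related work

The chordal initialization [17] and most of the methods surveyed in [6] use only the rotation measurements. The spectral method of [11] also uses translations. More recently, Ding et al. [10] gave a priori conditions for global optimality in planar pose graphs, based on an error radius of the form (1). Zhao, Zhu and So [24] analyze a dual-quaternion spectral method, with noise measured in operator norm relative to the fully observed problem. Stability bounds for point-cloud registration [7] and for semidefinite localization from distances [15] also depend on a spectral gap. We know of no earlier efficient pose-graph estimator satisfying (2).

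Our relaxation has the feasible set and rounding step of SE-Sync [21], with a different objective. Cross products have been used to add handedness constraints to semidefinite relaxations [4]. We instead apply them to the measurements. In the plane, the complex-number formulation of [5] contains our area term implicitly.

Low-rank relaxations are known to have benign landscapes for orthogonal synchronization [16, 18] and for localization from complete distance data [9, 23]. Mei et al. [19] bound the suboptimality of local optima for general objectives, with an additive error that decays with the rank but does not vanish with the noise. Our landscape proof uses the random tangent directions of McRae and Boumal [18], restricted to a subspace supplied by quartic growth.

Our main analytic source is the geometric rigidity theorem of Friesecke, James and Müller [12]. We adapt their harmonic approximation argument. That argument relies on Piola's identity, which is unavailable once the dimension is relaxed, and the area term supplies a substitute. Geometric rigidity was used in [13] to prove orientational order in crystals. The passage from balls to John domains is a classical chaining argument [3, 14], and the Korn and rigidity inequalities are known on such domains [2, 8].

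## 3 Preliminaries and formulation

### 3.1 Notation and preliminaries

**Matrices and manifolds.** Fix $d\ge2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\mathrm{St}(d,k)$ for the $k\times d$ matrices with orthonormal columns. A list of $k\times d$ blocks $Y_1,\dots,Y_n$ is identified with a $k\times dn$ matrix $Y$, and $\mathbf I=(I_d,\dots,I_d)$. A nearest rotation to $X$ is denoted $\Pi(X)$, and
$$d_{\mathcal S}(R,R')=\min_{G\in \mathrm{SO}(d)}|R-GR'|.$$
Underlines mark true values and tildes mark measurements.

**Cross products.** Define $[v_1,\dots,v_{d-1}]\in\mathbb R^d$ by $\langle[v_1,\dots,v_{d-1}],v\rangle=\det(v_1,\dots,v_{d-1},v)$. This is the usual cross product for $d=3$ and a quarter turn for $d=2$. It is multilinear and alternating, commutes with $\mathrm{SO}(d)$, and has norm at most $\prod_a|v_a|$.

**Domains.** A bounded open set $\Omega\subset\mathbb R^d$ is a *$K$-John domain* if it contains a point $x_0$ with the following property. Every $x\in\Omega$ is joined to $x_0$ by a curve $\gamma$ in $\Omega$, parameterized by arc length from $x$, with $\operatorname{dist}(\gamma(s),\partial\Omega)\ge s/K$. This condition is scale invariant. Every bounded connected Lipschitz domain, with or without holes, satisfies it for some $K$.

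We use two published inequalities. If $B$ is a ball, $u\in H^1(B;\mathbb R^d)$, and $\mathcal Z$ is either the set of skew-symmetric matrices or $\mathrm{SO}(d)$, then

$$\min_{A\in\mathcal Z}\int_B|\nabla u-A|^2\le C_d\int_B\operatorname{dist}^2(\nabla u,\mathcal Z). \tag{3}$$

The first case is Korn's inequality [20]. The second is [12, Theorem 3.1].

### 3.2 Problem formulation

The true poses are $\underline x_i=(p_i,\underline R_i)\in\mathrm{SE}(d)$. Each edge $(i,j)$ of a directed pose graph $\mathcal G$ carries measurements $\tilde t_{ij}\in\mathbb R^d$ and $\tilde R_{ij}\in\mathrm{SO}(d)$ of
$$\underline t_{ij}=\underline R_i^{\mathsf T}(p_j-p_i),\qquad \underline R_{ij}=\underline R_i^{\mathsf T}\underline R_j.$$
Under Gaussian and Langevin noise with precisions $\tau_{ij}$ and $\kappa_{ij}$, maximum likelihood estimation takes the following form [21].

**Problem 1** (Maximum likelihood estimation). Minimize over $x=(t,R)\in\mathrm{SE}(d)^n$
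$$\mathcal L(x)=\sum_{(i,j)\in\mathcal G}\kappa_{ij}|R_j-R_i\tilde R_{ij}|^2+\tau_{ij}|t_j-t_i-R_i\tilde t_{ij}|^2 .$$

Our method takes as input an *offset network*. This is a symmetric set $\mathcal P$ of ordered pairs of distinct indices, with an estimate $\tilde t_{ij}$ of $\underline t_{ij}$ for each pair, and a known range $r$ such that $|p_i-p_j|\le r$ on $\mathcal P$. Let $\Delta$ be one plus its maximum degree. A pose graph supplies such a network in either of two ways.

- **Direct:** $\mathcal P$ is the edge set of $\mathcal G$. We then set $w=\Delta r^2\min\tau_{ij}$.
- **Composed:** $\mathcal G$ has degree at most $\Delta_0$ and edges of length at most $r/\ell$. The set $\mathcal P$ consists of the pairs at most $\ell$ hops apart. The estimate $\tilde t_{ij}$ comes from composing measured poses, or their inverses, along a shortest path. We then set $w=\min_{ij}\min(\kappa_{ij},r^2\tau_{ij})$.

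**Definition 1** (Thick network). For $K\ge1$, the network is *$K$-thick* if there is a length $h\in[r/K,r]$ such that:

- **(T1)** All pairs of distinct indices with $|p_i-p_j|\le 8h$ belong to $\mathcal P$.
- **(T2)** For every $i$, the set $\mathcal S_i=\{j:|p_j-p_i|\le h\}$, with centroid $c_i$, satisfies
$$\Sigma_i:=\sum_{j\in\mathcal S_i}(p_j-c_i)(p_j-c_i)^{\mathsf T}\succeq \frac{\Delta h^2}{K}I_d .$$
- **(T3)** Some $K$-John domain $\Omega$ satisfies $\bigcup_iB(p_i,h/K)\subset\Omega\subset\bigcup_iB(p_i,h)$.

Thus nearby poses are linked, they are locally spread in all directions, and the region they cover has no bottlenecks. The number of poses and the ratio $\operatorname{diam}(\Omega)/r$ are unrestricted, and the algorithm does not know $\Omega$. Some shape condition is unavoidable. A corridor of aspect ratio $a$ can be bent through a right angle while its local offsets change by a relative amount $O(1/a)$.

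We measure the noise by

$$\sigma^2=\frac1{n\Delta}\sum_{(i,j)\in\mathcal P}\min\left\{\frac{|\tilde t_{ij}-\underline t_{ij}|^2}{r^2},\,4\right\}. \tag{4}$$

Throughout, $C$ denotes a constant depending only on $d$ and $K$. In statements about a composed network's underlying pose graph, it may also depend on $\Delta_0$ and $\ell$.

## 4 An area-augmented relaxation for initialization

The translation equations $\underline R_i\underline t_{ij}=p_j-p_i$ are linear in the rotations. There is a second family of equations with this property. For $d=3$, every triangle satisfies
$$\underline R_i(\underline t_{ij}\times\underline t_{il})=m_{ij}+m_{jl}+m_{li},\qquad m_{ij}=p_i\times p_j .$$
We treat the $m_{ij}$ as free variables and eliminate them together with the translations.

In general, let $\mathcal C_a$ be the set of ordered $a$-tuples of distinct indices that are pairwise linked in $\mathcal P$. For an alternating function $m:\mathcal C_{d-1}\to\mathbb R^k$, put
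$$(\delta m)_{i_0\dots i_{d-1}}=\sum_{a=0}^{d-1}(-1)^a\,m_{i_0\dots\widehat{i_a}\dots i_{d-1}},$$
where the hat marks an omitted index. Let $v_{ij}$ be the projection of $\tilde t_{ij}/r$ onto the closed unit ball. For $J=(j_1,\dots,j_{d-1})$, write $[v_{iJ}]=[v_{ij_1},\dots,v_{ij_{d-1}}]$. Define

$$f(Y)=\min_{t,m}\left\{\frac1\Delta\sum_{(i,j)\in\mathcal P}|t_j-t_i-Y_iv_{ij}|^2+\frac1{\Delta^{d-1}}\sum_{(i,J)\in\mathcal C_d}\big|(\delta m)_{iJ}-Y_i[v_{iJ}]\big|^2\right\}, \tag{5}$$

with $t_i\in\mathbb R^k$. Then $f(Y)=\operatorname{tr}(YPY^{\mathsf T})$ for a $dn\times dn$ data matrix $P$, described in Appendix A.

**Problem 2** (Area-augmented relaxation of rank $k$). Minimize $f(Y)$ over $Y\in\mathrm{St}(d,k)^n$.

For $k=dn$, setting $Z=Y^{\mathsf T}Y$ turns this into the semidefinite program $\min\{\operatorname{tr}(PZ):Z\succeq0,\ Z_{ii}=I_d\}$.

**Algorithm 1** (Area-augmented initialization).

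1. Find a second-order critical point $Y$ of Problem 2, or factor a solution of the semidefinite program.
2. Let $V\in\mathrm{St}(d,k)$ contain the $d$ leading left singular vectors of $Y$. If more than half of the determinants $\det(V^{\mathsf T}Y_i)$ are negative, negate one column of $V$.
3. Set $R_i^{(0)}=\Pi(V^{\mathsf T}Y_i)$.
4. Let $t^{(0)}$ minimize $\sum_{\mathcal P}|t_j-t_i-rR_i^{(0)}v_{ij}|^2$.

## 5 Main results

In this section the network is $K$-thick and the measurements are arbitrary. We first bound the error of any feasible point of Problem 2 in terms of its cost. We then bound the errors of the initialization and of the maximum likelihood estimate, and the distance between them.

The following inequality, proved in Appendix B, replaces the spectral gap.

**Lemma 2** (Quartic growth). *For every $k\ge d$ and $Y\in\mathrm{St}(d,k)^n$, there is $A\in\mathrm{St}(d,k)$ such that*
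$$\sum_i|Y_i-A\underline R_i|^4\le C\big(f(Y)+n\sigma^2\big).$$

At cost $f(Y)\approx n\sigma^2$, this gives an error of order $\sqrt\sigma$ per pose. The next lemma, proved in Appendix C.1, shows that rounding improves it to order $\sigma$.

**Lemma 3** (Rounding). *Apply steps 2–4 of Algorithm 1 to any $Y\in\mathrm{St}(d,k)^n$. Then, for some $G\in\mathrm{SO}(d)$ and $b\in\mathbb R^d$,*
$$\sum_i|R_i^{(0)}-G\underline R_i|^2+\frac{1}{\operatorname{diam}(\Omega)^2}\sum_i|t_i^{(0)}-Gp_i-b|^2\le C\big(f(Y)+n\sigma^2\big).$$

It remains to find a point of low cost. Our main theorem, proved in Appendix C.2, shows that local search suffices. The Hessian below is the Riemannian Hessian for the Euclidean metric.

**Theorem 4** (Size-independent guarantee). *There is $k_0=k_0(d,K)$ with the following property. Let $k\ge k_0$ and $\eta\ge0$, and let $Y\in\mathrm{St}(d,k)^n$ satisfy $\operatorname{Hess}f(Y)\succeq-\eta\,\mathrm{Id}$. Then $f(Y)\le Cn(\sigma^2+\eta)$, and the rounded estimate satisfies*

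$$\frac1n\sum_i|R_i^{(0)}-G\underline R_i|^2\le C(\sigma^2+\eta),\qquad \frac1n\sum_i|t_i^{(0)}-Gp_i-b|^2\le C(\sigma^2+\eta)\operatorname{diam}(\Omega)^2 \tag{6}$$

*for some $G\in\mathrm{SO}(d)$ and $b\in\mathbb R^d$. The same conclusions hold, for any $k\ge d$, if $f(Y)$ is within $\eta n$ of the optimal value of Problem 2.*

For fixed $d$, the semidefinite program therefore attains (6) in time polynomial in the input size and $\log(1/\eta)$, without knowledge of $K$. Taking $\eta=0$ gives (2) at every second-order critical point of rank $k\ge k_0$. For noiseless data, Lemma 2 shows that all these points have the form $A\underline R$, so there are no spurious local minima.

The next theorem, proved in Appendix C.3, concerns the original estimation problem.

**Theorem 5** (Error of the maximum likelihood estimate). *Suppose the network is direct or composed and $w>0$. Every $x=(t,R)\in\mathrm{SE}(d)^n$ satisfies*
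$$d_{\mathcal S}(\underline R,R)^2\le C\,\frac{\mathcal L(x)+\mathcal L(\underline x)}{w}.$$
*In particular, a minimizer $(t^*,R^*)$ of Problem 1 satisfies $d_{\mathcal S}(\underline R,R^*)^2\le C\mathcal L(\underline x)/w$.*

Here $\mathcal L(\underline x)$ is the total weighted squared noise. Lemma 9 shows that $n\sigma^2\le C\mathcal L(\underline x)/w$, so the triangle inequality gives the following.

**Corollary 6.** *Under the hypotheses of Theorems 4 and 5, with $\eta=0$,*
$$d_{\mathcal S}(R^{(0)},R^*)^2\le C\,\mathcal L(\underline x)/w .$$

**Outliers.** If a fraction $\varepsilon$ of the offsets have arbitrary values and the others have error at most $\xi r$, then $\sigma^2\le\xi^2+4\varepsilon$. By (7) below, the analogous statement holds up to a constant for corrupted edges in the composed setting. A constant fraction of adversarial outliers is thus tolerated on maps of any size.

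**Random noise.** For a direct network with Gaussian translation noise of precision at least $\tau$, we have $\mathbb E\sigma^2\le d/(\tau r^2)$. The mean-square orientation error is then at most $C/(\tau r^2)$, whatever the rotation noise. For a composed network with Langevin precisions at least $\kappa$, (7) gives the bound $C(1/(\tau r^2)+1/\kappa)$. Both bounds improve as $\tau$ grows. They apply on planar grids, where rotation measurements alone do not permit even weak recovery at a fixed noise level as the grid grows [1].

**Optimality.** The rate in (2) is optimal on every thick network. Keep the positions fixed, and left-multiply $\lfloor n/2\rfloor$ of the true orientations by one planar rotation of angle $\xi\le1$. Exact data for the original poses are data with $\sigma\le\xi$, and rotation errors $O(\xi)$, for the new poses. The two configurations are at distance at least $c\sqrt n\,\xi$. Every estimator errs by at least half this amount on one of them.

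## 6 Comparison on the Cube geometry

We compare the methods analytically on the geometry of the synthetic experiments in [11], with all loop closures present. Let $p_i=i$ range over $\{1,\dots,s\}^d$ with $s\ge2$, and let $\underline R=\mathbf I$. The edges are $(i,i+e_a)$, with common weights $\kappa>0$ and $\tau\ge0$.

The composed network with $\ell=r=8d$ is $K$-thick for a $K$ depending only on $d$. Indeed, take $h=\sqrt d$ and $\Omega=(\frac12,s+\frac12)^d$. Conditions (T1) and (T3) are immediate. For (T2), $\Delta$ is bounded, and $\mathcal S_i$ contains $i$ and a neighbor along each axis, so $\Sigma_i\succeq I_d/(2d)$.

The spectral initialization [11] minimizes $\operatorname{tr}(Y\tilde QY^{\mathsf T})$ over $Y\in\mathbb R^{d\times dn}$ with $YY^{\mathsf T}=nI_d$, and applies $\Pi$ to each block. Here $\tilde Q$ is the matrix obtained by eliminating the translations from Problem 1. We grant the method the correct handedness, $\det\sum_iY_i\ge0$.

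**Proposition 7.** *There is $c=c(d)>0$ such that, for all $s$, $\kappa$ and $\tau$, there are measurements with exact translations and rotation errors of angle at most $\pi/s$ for which the spectral and chordal initializations both satisfy $d_{\mathcal S}(\underline R,\cdot)\ge c\sqrt n$. On the same data, Algorithm 1 with $k\ge k_0$ satisfies $d_{\mathcal S}(\underline R,R^{(0)})\le C\sqrt n/s$.*

The proof is in Appendix D. It also shows that $\lambda_{d+1}(\underline Q)=4\kappa\sin^2(\pi/2s)$ for *every* $\tau$. On this graph, better translation measurements cannot increase the denominator in (1).

The area term is also necessary for Lemma 2. Take $k=d+1$ and roll the cube into a half cylinder:
$$Y_ie_1=\cos(\pi i_1/s)\,e_1+\sin(\pi i_1/s)\,e_{d+1},\qquad Y_ie_a=e_a\quad(a\ge2).$$
The noiseless SE-Sync objective at $Y$ is at most $\kappa\pi^2n/s^2$, because its translation part vanishes. Yet $\sum_i|Y_i-A|^4\ge cn$ for every $A$.

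## 7 Conclusion

On thick maps, the spectral gap of the measurement network limits neither the accuracy of pose-graph SLAM nor our ability to initialize it. Once area consistency is imposed, local search at bounded rank reaches the optimal worst-case order of orientation error, whatever the size of the map.

The result has limits. We have not optimized $C$ or $k_0$, nor tested the method numerically, and it costs more than one eigenvector computation. The bounds hold in mean square and do not assert that refinement converges to the exact maximum likelihood estimate. They allow arbitrary measurement values, but not false loop closures between distant poses. Handling such edges, and finding the smallest sufficient rank, remain open.

## Appendix A. Structure of the data matrices

In Appendices A–C we rescale lengths so that $r=1$, and write $\nu=n\sigma^2$.

Let $F$ be the matrix for which the columns of $YF$ are the vectors $\Delta^{-1/2}Y_iv_{ij}$ and $\Delta^{-(d-1)/2}Y_i[v_{iJ}]$. Let $\mathcal H$ be the space of identically weighted arrays $(t_j-t_i,(\delta m)_{iJ})$ with scalar $t,m$. Then
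$$P=F\operatorname{Proj}_{\mathcal H^\perp}F^{\mathsf T}.$$
Taking $t=0$ and $m=0$ in (5) shows that $0\preceq P\preceq2I$. Let $\underline f$ be the objective (5) with $\underline t_{ij}$ in place of $v_{ij}$.

**Lemma 8.** *For $Y\in\mathrm{St}(d,k)^n$, we have $\big|f(Y)^{1/2}-\underline f(Y)^{1/2}\big|\le d\sqrt\nu$. Moreover $\underline f(\underline R)=0$, and hence $f(\underline R)\le d^2\nu$.*

*Proof.* Since $|\underline t_{ij}|\le1$, we have $|v_{ij}-\underline t_{ij}|\le\min(|\tilde t_{ij}-\underline t_{ij}|,2)$. By multilinearity,
$$\big|[v_{iJ}]-[\underline t_{iJ}]\big|^2\le(d-1)\sum_{a=1}^{d-1}|v_{ij_a}-\underline t_{ij_a}|^2.$$
Summing gives $|YF-Y\underline F|^2\le(1+(d-1)^2)\nu\le d^2\nu$. The space $\mathcal H$ does not depend on the measurements, so the first claim follows.

For the second, take $t_i=p_i$ and $m_J=[p_{j_1},\dots,p_{j_{d-1}}]$. Multilinear expansion gives $(\delta m)_{iJ}=[p_{j_1}-p_i,\dots,p_{j_{d-1}}-p_i]=\underline R_i[\underline t_{iJ}]$. ∎

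**Lemma 9.** *For a direct or composed network, $\nu\le C\mathcal L(\underline x)/w$, and every $x\in\mathrm{SE}(d)^n$ satisfies*
$$\frac1\Delta\sum_{\mathcal P}|t_j-t_i-R_i\underline t_{ij}|^2\le C\,\frac{\mathcal L(x)+\mathcal L(\underline x)}w .$$
*For a composed network we also have*
$$\nu\le C\sum_{e\in\mathcal G}\min\big\{1,\ |\tilde t_e-\underline t_e|^2+|\tilde R_e-\underline R_e|^2\big\}. \tag{7}$$

*Proof.* Note that $\mathcal L(\underline x)=\sum_e\kappa_e|\tilde R_e-\underline R_e|^2+\tau_e|\tilde t_e-\underline t_e|^2$. The direct case follows from this and the triangle inequality.

In the composed case, assign any rigid motions $z_e=(t_e,R_e)$ to the edges, and let $t^z_{ij}$ be the translation obtained by composing them along the chosen path. Then
$$|t^z_{ij}-\underline t_{ij}|\le\sum_{e\in\text{path}}\big(|t_e-\underline t_e|+|R_e-\underline R_e|\big).$$
To see this, replace the true factors by the assigned ones from left to right. Each replacement moves the result by $|z_e(q)-\underline z_e(q)|$, where $q$ is the true position of $j$ in the frame of an endpoint of $e$, so $|q|\le1$. This includes reversed edges, because $|z^{-1}(\underline z(q))-q|=|\underline z(q)-z(q)|$.

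Each path has at most $\ell$ edges, and each edge lies on at most $C$ paths. Taking $z_e$ to be the measurements gives (7) and the bound on $\nu$. Taking $z_{ij}=x_i^{-1}x_j$, and comparing each $z_e$ with the truth through the measurement, gives the remaining bound. ∎

## Appendix B. Analysis of the relaxation

### B.1 From balls to John domains

We include the classical chaining argument to show that its constant is independent of the dimension of the target space. We write $aB$ for the concentric dilate of a ball $B$.

**Lemma 10.** *Let $p\in\{2,4\}$, let $g:\Omega\to\mathbb R^N$ be bounded and measurable, and let $\mu\ge0$. Suppose that $\inf_A\int_B|g-A|^p\le\int_{2B}\mu$ for every ball with $4B\subset\Omega$. Then $\inf_A\int_\Omega|g-A|^p\le C\int_\Omega\mu$.*

*Proof.* Put $\rho(z)=\operatorname{dist}(z,\partial\Omega)$ and $B_z=B(z,\rho(z)/10)$. The Vitali covering lemma gives countably many centers such that the balls $\frac1{10}B_z$ are disjoint and the balls $\frac12B_z$ cover $\Omega$. Since $\rho$ is comparable to $\rho(z)$ on $2B_z$, the balls $2B_z$ have bounded overlap.

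Let $g_z$ be the mean of $g$ on $B_z$, and let $\omega_z^p$ be the mean of $|g-g_z|^p$ there. The hypothesis gives
$$\sum_z\operatorname{vol}(B_z)\,\omega_z^p\le C\int_\Omega\mu .$$
If $\frac12B_z$ meets $\frac12B_{z'}$, then $B_z\cap B_{z'}$ fills a fixed fraction of both balls, so $|g_z-g_{z'}|\le C(\omega_z+\omega_{z'})$.

Fix $z_0$ with $x_0\in\frac12B_{z_0}$. Among the half-balls meeting the John curve $\gamma$ from a center $z$, there is a chain of distinct, consecutively intersecting ones from $z$ to $z_0$. If $\gamma(s)\in\frac12B_{z'}$, then $s\le2K\rho(z')$. Thus $|z-z'|\le3K\rho(z')$ and $\rho(z)\le4K\rho(z')$, which gives $B_z\subset40KB_{z'}$. Summing along the chain,
$$|g_z-g_{z_0}|\le C\Phi\ \text{ on }B_z,\qquad\text{where }\Phi=\sum_{z'}\omega_{z'}\mathbf 1_{40KB_{z'}} .$$
Let $\mathcal M$ be the Hardy–Littlewood maximal operator and $p'$ the conjugate exponent. For $\psi\ge0$,
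$$\int\Phi\psi\le C\sum_z\omega_z\int_{B_z}\mathcal M\psi\le C\Big\|\sum_z\omega_z\mathbf 1_{B_z}\Big\|_p\|\psi\|_{p'} .$$
By duality and bounded overlap, $\|\Phi\|_p^p\le C\int_\Omega\mu$. Finally, integrate $|g-g_{z_0}|^p\le C(|g-g_z|^p+\Phi^p)$ over $B_z$ and sum over $z$. ∎

Applying Lemma 10 to $\nabla u$ shows that (3) holds on $\Omega$, with constant $C$, for smooth $u$ with bounded gradient. The constant matrix can be moved into $\mathcal Z$ because $\operatorname{dist}(A,\mathcal Z)\le|A-\nabla u|+\operatorname{dist}(\nabla u,\mathcal Z)$. Likewise, Poincaré's inequality on balls gives
$$\inf_b\int_\Omega|u-b|^2\le C\operatorname{diam}(\Omega)^2\int_\Omega|\nabla u|^2. \tag{8}$$

### B.2 Rigidity in every relaxation dimension

**Lemma 11.** *Let $U:\Omega\to\mathrm{St}(d,k)$ be measurable. Let $y:\Omega\to\mathbb R^k$ and $W:\Omega\to\mathbb R^{k\times d}$ be smooth, with every row of $W$ divergence free. Put $e=|\nabla y-U|+|W-U|$. Then, with $C$ independent of $k$,*
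$$\inf_A\int_\Omega|U-A|^4\le C\int_\Omega e^2 .$$

*Proof.* By Lemma 10, it suffices to show $\inf_A\int_B|U-A|^4\le C\int_{2B}e^2$ whenever $4B\subset\Omega$. By scaling, we may take $B$ to be the unit ball. Let $\epsilon=\|e\|_{L^2(2B)}$. If $\epsilon\ge1$, take $A=0$. Assume now that $\epsilon<1$.

Let $z\in H^1_0(2B;\mathbb R^k)$ be such that $y-z$ is harmonic. Since $W$ is divergence free,
$$\int_{2B}|\nabla z|^2=\int_{2B}\langle\nabla y,\nabla z\rangle=\int_{2B}\langle\nabla y-W,\nabla z\rangle .$$
Hence $\|\nabla z\|_2\le\epsilon$, and the harmonic field $H=\nabla(y-z)$ satisfies $\|H-U\|_{L^2(2B)}\le2\epsilon$. As $|U|^2=d$, Cauchy–Schwarz gives $\int_{2B}\big||H|^2-d\big|\le C\epsilon$.

Fix a nonnegative $\psi\in C_c^\infty(2B)$ equal to $1$ on $\frac32B$. The Laplacian of $|H|^2$ is $2|\nabla H|^2$, so
$$2\int\psi\,|\nabla H|^2=\int(|H|^2-d)\operatorname{div}\nabla\psi\le C\epsilon .$$
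By the mean value property, $\sup_B|\nabla H|\le C\sqrt\epsilon$, and $A=H(0)$ satisfies $|A|\le C$. On $B$ we therefore have both $|U-A|\le C$ and $|U-A|\le|U-H|+C\sqrt\epsilon$. Together these give
$$|U-A|^4\le C\big(|U-H|^2+\epsilon^2\big).$$
Integrating over $B$ completes the proof. ∎

### B.3 From the network to the domain

For $x\in\Omega$, let $I(x)=\{i:|x-p_i|<4h\}$. By (T1) this set is a clique, so it has at most $\Delta$ elements. Taking the trace in (T2) gives $\#\mathcal S_i\ge\Delta/K$. By (T3), $I(x)$ contains some $\mathcal S_i$, so it too has at least $\Delta/K$ elements.

We obtain two rules for a function $g\ge0$ on $\Omega$ and real numbers $g_i$.

- **(R1)** If $g(x)\le g_i$ whenever $i\in I(x)$, then $\Delta\int_\Omega g\le C\sum_ig_i$.
- **(R2)** If $g_i\le g(x)$ whenever $i\in I(x)$, then $\sum_ig_i\le C\Delta\int_\Omega g$.

For (R1), average over $i\in I(x)$ and integrate. For (R2), average over $B(p_i,h/K)$ and sum, noting that each point lies in at most $\Delta$ of these balls.

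Next we construct interpolation weights. Choose a maximal $h$-separated set of poses, indexed by $\mathcal N$. The balls $B(p_a,2h)$, $a\in\mathcal N$, cover $\Omega$, and the balls $B(p_a,3h)$ have bounded overlap. Normalizing bump functions gives a smooth partition of unity $\chi_a$ on $\Omega$, subordinate to the larger balls, with $|\nabla\chi_a|\le C$. Set
$$\phi_j(x)=\sum_{a\in\mathcal N:\ j\in\mathcal S_a}\chi_a(x)\left(\frac1{\#\mathcal S_a}+(p_j-c_a)^{\mathsf T}\Sigma_a^{-1}(x-c_a)\right).$$
Both $\phi_j(x)$ and $\nabla\phi_j(x)$ vanish unless $j\in I(x)$. Direct summation and (T2) give
$$\sum_j\phi_j=1,\qquad\sum_j\phi_j(x)\,p_j=x,\qquad|\phi_j|+|\nabla\phi_j|\le C/\Delta. \tag{9}$$

Given $Y$, $t$ and $m$, put $U_i=Y_i\underline R_i^{\mathsf T}$. The residuals in $\underline f$ are
$$a_{ij}=t_j-t_i-U_i(p_j-p_i),\qquad b_{iJ}=(\delta m)_{iJ}-U_i[p_{j_1}-p_i,\dots,p_{j_{d-1}}-p_i].$$
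Let $\alpha_i^2=\Delta^{-1}\sum_j|a_{ij}|^2$ and $\epsilon_i^2=\alpha_i^2+\Delta^{1-d}\sum_J|b_{iJ}|^2$. Following Whitney's interpolation of cochains [22], define
$$y=\sum_j\phi_jt_j,\qquad W=\frac1{(d-1)!}\sum_{J\in\mathcal C_{d-1}}m_J\,[\nabla\phi_J]^{\mathsf T},$$
where $[\nabla\phi_J]=[\nabla\phi_{j_1},\dots,\nabla\phi_{j_{d-1}}]$.

**Lemma 12.** *The rows of $W$ are divergence free. Whenever $i\in I(x)$,*
$$|\nabla y(x)-U_i|\le C\alpha_i,\qquad|W(x)-U_i|\le C\epsilon_i .$$

*Proof.* Up to sign, $[\nabla\phi_J]$ is the Hodge dual of the closed form $d\phi_{j_1}\wedge\dots\wedge d\phi_{j_{d-1}}$, so it is divergence free.

Fix $x$ and $i\in I(x)$. All indices below range over the clique $I(x)$. By (9), $\sum_j\nabla\phi_j=0$ and $\sum_j(p_j-p_i)\nabla\phi_j^{\mathsf T}=I_d$. Hence, with $a_{ii}=0$,
$$\nabla y=\sum_j(t_j-t_i)\nabla\phi_j^{\mathsf T}=U_i+\sum_ja_{ij}\nabla\phi_j^{\mathsf T}.$$
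The first bound follows from (9) and Cauchy–Schwarz.

Extend $m$ by zero to tuples with a repeated index. Then $\delta m$ is alternating, and $b_{iJ}=0$ whenever $(i,J)$ has a repetition. Each term of $(\delta m)_{iJ}-m_J$ is independent of some index $j_a$. Its product with $[\nabla\phi_J]^{\mathsf T}$ therefore sums to zero over that index. So we may replace $m_J$ by $(\delta m)_{iJ}$ in the definition of $W$:
$$(d-1)!\,W=U_i\sum_J[p_{j_1}-p_i,\dots,p_{j_{d-1}}-p_i][\nabla\phi_J]^{\mathsf T}+\sum_Jb_{iJ}[\nabla\phi_J]^{\mathsf T}.$$
By Cauchy–Binet, the first sum is $(d-1)!$ times the cofactor matrix of $\sum_j(p_j-p_i)\nabla\phi_j^{\mathsf T}=I_d$. It thus equals $(d-1)!\,I_d$. The second sum has at most $\Delta^{d-1}$ terms, and $|[\nabla\phi_J]|\le C\Delta^{1-d}$. Its norm is at most $C\epsilon_i$. ∎

*Proof of Lemma 2.* Write $\mathcal E=f(Y)+\nu$, and choose $t,m$ attaining $\underline f(Y)$. By Lemma 8, $\sum_i\epsilon_i^2=\underline f(Y)\le C\mathcal E$.

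Let $U(x)=U_{i(x)}$, where $i(x)$ is the first index minimizing $\epsilon_i$ over $I(x)$. By Lemma 12, the function $e$ of Lemma 11 satisfies $e(x)\le C\epsilon_i$ for all $i\in I(x)$. Rule (R1) and Lemma 11 then give a matrix $A$ with
$$\Delta\int_\Omega|U-A|^4\le C\mathcal E .$$
For $i\in I(x)$, Lemma 12 also gives $|U_i-U(x)|\le\min(2\sqrt d,C\epsilon_i)$. Hence
$$|U_i-A|^4-C\epsilon_i^2\le8|U(x)-A|^4 ,$$
and (R2) yields $\sum_i|U_i-A|^4\le C\mathcal E$. Replacing $A$ by a nearest point of $\mathrm{St}(d,k)$ at most doubles each distance $|U_i-A|=|Y_i-A\underline R_i|$. ∎

## Appendix C. Proof of the main results

### C.1 An upper bound for the error after rounding

*Proof of Lemma 3.* We keep $\mathcal E$, $U_i$, $\epsilon_i$, $y$ and $A$ from the preceding proof.

**The leading subspace.** Let $\beta^4=\frac1n\sum_i|U_i-A|^4$. Since $YY^{\mathsf T}=\sum_iU_iU_i^{\mathsf T}$, we have $|\frac1nYY^{\mathsf T}-AA^{\mathsf T}|\le2\beta$. The matrix $VV^{\mathsf T}$ is a nearest rank-$d$ orthogonal projector to $\frac1nYY^{\mathsf T}$, so $|VV^{\mathsf T}-AA^{\mathsf T}|\le4\beta$. In terms of the principal angles $\vartheta_a$ between the two subspaces,
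$$\min_{O\in\mathrm O(d)}|VO-A|^2=2\sum_a(1-\cos\vartheta_a)\le2\sum_a\sin^2\vartheta_a=|VV^{\mathsf T}-AA^{\mathsf T}|^2 .$$
We may therefore replace $A$ by $VO$, for a minimizing $O$, and retain $\sum_i|U_i-A|^4\le C\mathcal E$.

**Korn's inequality.** Put $M_i=A^{\mathsf T}U_i$. Since $A$ and $U_i$ have orthonormal columns, the symmetric part of $M_i$ satisfies
$$\operatorname{sym}M_i-I_d=-\tfrac12(U_i-A)^{\mathsf T}(U_i-A).$$
Let $u(x)=A^{\mathsf T}y(x)-x$. For $i\in I(x)$, Lemma 12 gives $|\nabla u(x)-(M_i-I_d)|\le C\epsilon_i$, and thus
$$|\operatorname{sym}\nabla u(x)|^2\le C\big(\epsilon_i^2+|U_i-A|^4\big).$$
Apply (R1), then Korn's inequality on $\Omega$, then (R2). We obtain a skew-symmetric $S$ such that $N=I_d+S$ satisfies
$$\sum_i|M_i-N|^2\le C\mathcal E. \tag{10}$$

**Projection.** We have $\det N>0$ and $N^{\mathsf T}N\succeq I_d$. So $N=G_0N_+$ with $G_0\in\mathrm{SO}(d)$ and $N_+\succeq I_d$. If $R$ is a nearest rotation to a matrix $M$, then $\langle M,R-G_0\rangle\ge0$, and hence
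$$\tfrac12|G_0-R|^2\le\tfrac12\operatorname{tr}\big(N_+(G_0-R)^{\mathsf T}(G_0-R)\big)=\langle N,G_0-R\rangle\le\langle N-M,G_0-R\rangle .$$
Thus $|R-G_0|\le2|M-N|$.

Now $V^{\mathsf T}Y_i=OM_i\underline R_i$. If $\det O=1$, then $|R_i^{(0)}-OG_0\underline R_i|\le2|M_i-N|$, and (10) gives the rotation bound with $G=OG_0$.

If $\det O=-1$, the sign rule in step 2 implies that at least half of the $M_i$ have $\det M_i\le0$. For these, the segment from $N$ to $M_i$ contains a singular matrix, so $|M_i-N|\ge1$. Then (10) gives $n\le C\mathcal E$, and the rotation bound holds for any $G$.

**Translations.** Let $z_i=t_i^{(0)}-Gp_i$. By step 4, the array $(z_j-z_i)_{\mathcal P}$ is the orthogonal projection of $(R_i^{(0)}v_{ij}-G\underline R_i\underline t_{ij})_{\mathcal P}$ onto the arrays of differences. So the numbers $\zeta_i^2=\Delta^{-1}\sum_{j:(i,j)\in\mathcal P}|z_j-z_i|^2$ sum to at most $C\mathcal E$.

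By (9), the function $z=\sum_j\phi_jz_j$ satisfies $|z(x)-z_i|+|\nabla z(x)|\le C\zeta_i$ for $i\in I(x)$. Applying (R1), (8) and (R2) gives $\sum_i|z_i-b|^2\le C(1+\operatorname{diam}(\Omega)^2)\mathcal E$ for some $b$. Since $\operatorname{diam}(\Omega)\ge K^{-2}$, the proof is complete. ∎

### C.2 An upper bound for the cost of second-order critical points

*Proof of Theorem 4.* By Lemma 3, it suffices to bound $f(Y)$. By Lemma 8, the optimal value of Problem 2 is at most $d^2\nu$, which proves the last assertion of the theorem.

Now suppose the Hessian condition holds. Change variables isometrically to $U_i=Y_i\underline R_i^{\mathsf T}$. The objective becomes $q(U)=\operatorname{tr}(UP'U^{\mathsf T})$, with $0\preceq P'\preceq2I$ and $q(\mathbf I)\le d^2\nu$. Put $\Lambda_i=U_i^{\mathsf T}(UP')_i$, so that
$$\sum_i\operatorname{tr}\Lambda_i=q(U),\qquad\sum_i|\Lambda_i|^2\le|UP'|^2\le2q(U).$$
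A geodesic with velocity $\dot U$ has acceleration $-U_i\dot U_i^{\mathsf T}\dot U_i$ in block $i$. The hypothesis therefore says that every tangent vector satisfies
$$\sum_i\langle\Lambda_i,\dot U_i^{\mathsf T}\dot U_i\rangle\le q(\dot U)+\tfrac\eta2|\dot U|^2. \tag{11}$$

Take $A$ from Lemma 2, and set $D_i=U_i-A$ and $T=\sum_i|D_i|^4$. Then $T\le C(q(U)+\nu)$. Let $\Gamma$ be a $k\times d$ matrix with independent centered Gaussian columns of covariance $I_k-AA^{\mathsf T}$. Define
$$B_i=\Gamma^{\mathsf T}U_i=\Gamma^{\mathsf T}D_i,\qquad\dot U_i=\Gamma-U_iB_i .$$
This is a tangent vector, because $U_i^{\mathsf T}\dot U_i=B_i^{\mathsf T}-B_i$ is skew-symmetric.

The rows of $B_i$ are independent and centered, with covariance $N_i=D_i^{\mathsf T}(I_k-AA^{\mathsf T})D_i$. Here $0\preceq N_i\preceq I_d$ and $|N_i|\le\operatorname{tr}N_i\le|D_i|^2$. Entrywise computation gives
$$\mathbb E B_i^2=N_i,\qquad\mathbb E B_i^{\mathsf T}B_i=dN_i,\qquad\mathbb E B_iB_i^{\mathsf T}=(\operatorname{tr}N_i)I_d .$$
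Since $\dot U_i^{\mathsf T}\dot U_i=\Gamma^{\mathsf T}\Gamma-B_i^2-(B_i^2)^{\mathsf T}+B_i^{\mathsf T}B_i$, it follows that
$$\mathbb E\,\dot U_i^{\mathsf T}\dot U_i=(k-d)I_d+(d-2)N_i .$$
Hence $\mathbb E|\dot U|^2\le ndk$, and the left side of (11) has expectation at least
$$(k-d)\,q(U)-(d-2)\sqrt{2q(U)T}.$$

For the right side, decompose $\dot U=\Gamma\mathbf I-A\Gamma^{\mathsf T}U-(D_iB_i)_i$. The three pieces satisfy
$$\mathbb E\,q(\Gamma\mathbf I)=(k-d)\,q(\mathbf I),\qquad\mathbb E\,q(A\Gamma^{\mathsf T}U)\le d\,q(U),\qquad\mathbb E\,q\big((D_iB_i)_i\big)\le2T .$$
The second uses $\mathbb E\,\Gamma\Gamma^{\mathsf T}\preceq dI_k$. The third uses $P'\preceq2I$ and $\mathbb E|D_iB_i|^2=|D_i|^2\operatorname{tr}N_i$. Taking expectations in (11), we obtain
$$(k-d)\,q(U)\le3(k-d)d^2\nu+3d\,q(U)+6T+(d-2)\sqrt{2q(U)T}+\tfrac12\eta ndk .$$
By the bound on $T$, the right side is at most $C_1q(U)+C_1k(\nu+\eta n)$, where $C_1$ depends only on $d$ and $K$. For $k\ge k_0:=2(C_1+d)$, we conclude that $f(Y)=q(U)\le2C_1(\nu+\eta n)$. ∎

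### C.3 An upper bound for the estimation error in Problem 1

*Proof of Theorem 5.* Apply the first bound of Lemma 12 with $k=d$, $Y=R$ and the translations of $x$. Each $U_i$ is now a rotation, so $\operatorname{dist}(\nabla y,\mathrm{SO}(d))\le C\alpha_i$ on $\Omega\cap B(p_i,4h)$. Rule (R1), inequality (3) on $\Omega$ with $\mathcal Z=\mathrm{SO}(d)$, and rule (R2) give $G\in\mathrm{SO}(d)$ with
$$\sum_i|R_i-G\underline R_i|^2=\sum_i|U_i-G|^2\le C\sum_i\alpha_i^2 .$$
Lemma 9 bounds the right side as required. A minimizer satisfies $\mathcal L(x)\le\mathcal L(\underline x)$, which gives the last claim. ∎

## Appendix D. Relationship to the method of Doherty, Rosen and Leonard

*Proof of Proposition 7.* Normalize $\kappa=1$. All constants below depend only on $d$.

**The instance.** The grid Laplacian has smallest positive eigenvalue $\lambda=4\sin^2(\pi/2s)$, with eigenvector $\theta_i=\cos(\pi(i_1-\frac12)/s)$. We have $\sum_i\theta_i=0$, $\sum_i\theta_i^2=n/2$, and $|\theta_j-\theta_i|\le\sqrt\lambda\le\pi/s$ on edges. Let $\Theta_i=\theta_i(e_2e_1^{\mathsf T}-e_1e_2^{\mathsf T})$, so that $|\Theta|^2=n$. For a small constant $\varepsilon\in(0,1]$, take exact translations and
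$$\tilde R_{ij}=\exp\big(\varepsilon(\Theta_j-\Theta_i)\big).$$
By (7), $\sigma\le C/s$, and Theorem 4 gives the claim about Algorithm 1.

Since $\Theta$ is orthogonal to all constant arrays, every $R\in\mathrm{SO}(d)^n$ satisfies
$$d_{\mathcal S}(\mathbf I,R)\ge\langle R,\Theta\rangle/\sqrt n. \tag{12}$$
The rotation measurements agree exactly with $R_i=\exp(\varepsilon\Theta_i)$, so the chordal method returns this array up to a global rotation. It satisfies $\langle R,\Theta\rangle=2\sum_i\theta_i\sin(\varepsilon\theta_i)\ge\varepsilon n/2$, which settles the chordal case.

**The eigenvectors.** Let $q_\varepsilon$ and $q_0$ be the forms of $\tilde Q$ and $\underline Q$. Their translation parts coincide. The form $q_0$ vanishes on constant arrays, and $q_0(X)\ge\lambda|X|^2$ when $\sum_iX_i=0$. Put $\|X\|_*^2=q_0(X)+\lambda|X|^2$. Since $\sum_{(i,j)}|X_i(I_d-\tilde R_{ij})|^2\le\varepsilon^2\lambda|X|^2$, we have
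$$\big|q_\varepsilon(X)^{1/2}-q_0(X)^{1/2}\big|\le\varepsilon\sqrt\lambda\,|X|,\qquad|(q_\varepsilon-q_0)(X,X')|\le3\varepsilon\|X\|_*\|X'\|_*. \tag{13}$$

Let $Y$ solve the spectral relaxation. Then $Y\tilde Q=MY$ for some $M\succeq0$, and $n\operatorname{tr}M=q_\varepsilon(Y)\le q_\varepsilon(\mathbf I)\le d\varepsilon^2\lambda n$. By (13), $q_0(Y)\le4d\varepsilon^2\lambda n$.

Write $Y_i=A+X_i$ with $\sum_iX_i=0$. Then $|X|^2\le4d\varepsilon^2n$ and $AA^{\mathsf T}=I_d-XX^{\mathsf T}/n$. Since $\det A\ge0$, a global rotation makes $A$ positive semidefinite, so $A=I_d+O(\varepsilon^2)$. Thus $\|Y-\mathbf I\|_*^2\le C\varepsilon^2\lambda n$.

**A test array.** Let $Z$ be the array of mean zero such that $q_0(X',Z)=\lambda\langle X',\Theta\rangle$ for all $X'$. Then $|Z|^2\le n$ and $\|Z\|_*^2\le2\lambda n$.

The shear $H_i=\theta_ie_2e_1^{\mathsf T}$ has zero translation cost: it is matched by translations that increase by $\theta_ie_2$ along each edge in direction $e_1$. Therefore $q_0(H)=\lambda|H|^2=\lambda n/2$, which also shows that $\lambda_{d+1}(\underline Q)=\lambda$. Since $q_0(H,Z)=\lambda n/2$, Cauchy–Schwarz gives
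$$\langle Z,\Theta\rangle=q_0(Z)/\lambda\ge n/2 .$$

Using (13) and $q_\varepsilon(Y,Z)=\langle MY,Z\rangle=O(\varepsilon^2\lambda n)$, we find
$$\lambda\langle Y,\Theta\rangle=q_0(Y,Z)=-q_\varepsilon(\mathbf I,Z)+O(\varepsilon^2\lambda n).$$
Expanding the exponential gives
$$-q_\varepsilon(\mathbf I,Z)=\sum_{(i,j)}\langle\tilde R_{ij}-I_d,\ Z_j-Z_i\tilde R_{ij}\rangle=\varepsilon\sum_{(i,j)}\langle\Theta_j-\Theta_i,Z_j-Z_i\rangle+O(\varepsilon^2\lambda n).$$
The last sum equals $\lambda\langle\Theta,Z\rangle$. Hence $\langle Y,\Theta\rangle\ge\varepsilon n/2-C\varepsilon^2n$.

**Rounding.** For every $d\times d$ matrix $E$, we have $\Pi(I_d+E)=I_d+\frac12(E-E^{\mathsf T})+O(|E|^2)$. This is Taylor's theorem for small $E$, and follows from boundedness of $\Pi$ otherwise. Since the $\Theta_i$ are bounded and skew-symmetric,
$$\langle R^{\mathrm{sp}},\Theta\rangle\ge\langle Y,\Theta\rangle-C|Y-\mathbf I|^2\ge\varepsilon n/4$$
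once $\varepsilon=\varepsilon(d)$ is small enough. By (12), the proposition holds with $c=\varepsilon/4$. ∎
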